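# Computing the Natural Gradient of a Multilayer Perceptron in Nearly Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

The natural gradient of an n-m-1 perceptron with gaussian input can be computed in $O(n)$ flops for fixed $m$, but the procedure of Yang and Amari takes at least order $m^4$ flops as $m$ grows. A recursion on subnetworks is proposed that reaches relative accuracy $\varepsilon$ in $O(nm^{\omega-1})$ flops plus $m^\omega\log(2/\varepsilon)$ times logarithmic factors, where $m^\omega$ is the cost of a matrix product. This holds for sigmoidal networks with weakly correlated weight vectors. It also holds for a large class of rectifier networks whose hidden units may nearly coincide. Conversely, a single natural gradient suffices to multiply two matrices.

## 1 Introduction

Natural gradient learning (Amari, 1998) solves a linear system in the Fisher information matrix at every step. Yang and Amari (1998) proved that, for an n-m-1 perceptron with gaussian input, this takes $O(n)$ flops when $m$ is treated as a constant. Their representation of the inverse matrix has $m^4$ coefficients, so the cost grows at least like $m^4$. Rattray and Saad (1999) inverted the matrix for any $m$ at symmetric weights. Amari, Karakida, and Oizumi (2019) approximated it by its unit-wise diagonal blocks.

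A similar system arises for gaussian processes with gradient observations. There, de Roos, Gessner, and Hennig (2021) gave an $O(nm^2+m^6)$ solver and a fast matrix-vector product. Let $\lambda$ be the smallest eigenvalue of the Fisher matrix after its unit-wise blocks are normalized to the identity. Apart from $O(nm^{\omega-1})$ and logarithmic factors, the fast product and standard methods give the following costs:

- $m^{\omega+2}$, by conjugate gradients run to completion;
- $m^{\omega+1/2}\lambda^{-1/2}$, with unit-wise preconditioning;
- $m^3\lambda^{-1/2}$, by accelerated coordinate descent (Lee & Sidford, 2013) on the unit blocks.

The dense solver of Dereziński and Sidford (2025) reads all $m^4$ entries of the reduced system. These are the best bounds that we can draw from earlier work.

We prove three results.

1. For every activation function, the cost is $O(nm^{\omega-1}+m^\omega\lambda^{-2/3}\log(2m/\lambda)\log(2/\varepsilon))$. For the currently known $\omega$, this has a smaller exponent than all the bounds above whenever $\lambda\ge m^{-3+c}$ with $c>0$. For sigmoidal units with weakly correlated weights, $\lambda$ is bounded below by a constant.
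2. For rectifier networks without thresholds, the factor $\lambda^{-2/3}$ can be removed, provided that the network has a linear bypass or no two units are nearly opposite. The smallest angle between two units then enters only through its logarithm.
3. The natural gradient of one sample, for a committee machine, is as hard to compute as a matrix product. The exponent of $m$ in these bounds therefore cannot be lowered without faster matrix multiplication.

Recursive preconditioning is taken from Spielman and Teng (2014) and Dereziński and Sidford (2025). Park, Xu, and Xu (2022) used neuron-wise subspace correction, with an optimal preconditioner for the output layer in one dimension. Our main new estimate is a decomposition of the rectifier tangent space whose stability does not depend on the input dimension.

Sections 2 and 3 set up the model and the problem. Section 4 gives the recursion, section 5 derives the three results, and section 6 concludes. The longer proofs are in the appendixes.

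## 2 Stochastic Multilayer Perceptron

The input is $x\sim N(0,I_n)$. The output $z$ is

$$F(x;\theta)=\sum_{i=1}^m a_i\varphi(w_i^Tx+b_i) \tag{2.1}$$

plus gaussian noise of variance $\sigma^2$. The vector $\theta$ contains the $w_i$, together with the $a_i$ and the $b_i$ unless these are held fixed. We assume that $w_i\ne0$ and that $\partial F/\partial\theta$ is square integrable. Put $u_i=w_i/\|w_i\|$, $U=[u_1,\dots,u_m]$, and $\rho_{ij}=u_i^Tu_j$. We do not require $m\le n$ or linear independence of the $u_i$.

## 3 Fisher Information Matrix and the Natural Gradient

Norms and inner products of functions are those of $L^2(N(0,I))$. Define $Jy=y^T\partial F/\partial\theta$. The Fisher information matrix is $\sigma^{-2}A$, where $A=J^*J$.

Given $g$ in the range of $A$, the natural gradient is a solution $y^*$ of $Ay^*=g$. The gradient of the sample loss $\frac12(z-F)^2$ lies in this range for almost every $x$, even if $A$ is singular. We call $y$ *$\varepsilon$-accurate*, for $0<\varepsilon<1$, if its relative error in the Fisher metric is at most $\varepsilon$:

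$$\|J(y-y^*)\|\le\varepsilon\|Jy^*\|. \tag{3.1}$$

Let $H_i$ be the image under $J$ of the parameters of unit $i$. For a subnetwork $S\subseteq\{1,\dots,m\}$, let $H_S=\sum_{i\in S}H_i$, and let $P_S$ be the orthogonal projection onto $H_S$. An *$\varepsilon$-solver* for $S$ is a procedure that multiplies by a symmetric matrix $B$, supported on the parameters of $S$, such that

$$\|JBJ^*-P_S\|\le\varepsilon. \tag{3.2}$$

If $S$ is the whole network, then $Bg$ is $\varepsilon$-accurate, because $g=J^*Jy^*$.

We count exact real operations, including comparisons, square roots, and biased coin flips. As in Yang and Amari (1998), the gaussian integrals defining $A$ are taken as available. We need $O(m^2)$ of them, each of dimension at most two.

Fix $\omega\in(2,3]$ such that two $s\times s$ matrices can be multiplied in $O(s^\omega)$ flops. The ordinary product gives $\omega=3$, and every $\omega>9/4$ is admissible (OpenAI, 2026; see also Li, 2026). Inversion, Cholesky factorization, and finding a maximal set of independent columns have the same order of cost (Bunch & Hopcroft, 1974; Ibarra, Moran, & Hui, 1982).

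The first lemma restates the structure used by Yang and Amari (1998) and de Roos et al. (2021).

**Lemma 1.** *Consider $s$ units in input dimension $d$.*

*(1) A product with $A$ costs $O(ds^{\omega-1}+s^\omega)$ flops.*

*(2) There is a network in dimension at most $s$, with the same $a_i$, $b_i$, and $w_i^Tw_j$, such that any $\varepsilon$-solver for it gives one for the original network. The preparation and each call cost $O(ds^{\omega-1}+s^\omega)$ additional flops.*

Appendix A contains the proof.

## 4 Computing the Natural Gradient by Recursion on Subnetworks

We precondition a network by a much smaller subnetwork, together with corrections that involve one or two units each. The subnetwork is partly chosen at random, by an argument familiar from Nyström approximation (Alaoui & Mahoney, 2015).

**Lemma 2.** *Let $T_e$ be finitely many positive semidefinite operators on a space of dimension $N$. Let $\kappa>0$, and let $\ell$ be a positive integer. Select the indices independently, with probabilities $p_e\ge\min(1,\ell\|T_e\|/\kappa)$. With probability at least $1-N\exp(-\ell/8)$,*

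$$\sum_e\langle f,T_ef\rangle\le\kappa\|f\|^2$$

*for every $f$ annihilated by all the selected operators.*

Let $S$ have $s$ units in dimension at most $s$. A *$(K,M)$-splitting* of $S$ consists of

- a set $R\subseteq S$ of *roots*;
- positive semidefinite matrices $D_e$, each supported on the parameters of at most two units;
- numbers $t_e\ge\|T_e\|$, where $T_e=JD_eJ^*$.

We require that $|R|\le s/K$, that $\sum_et_e\le Ms$, and that

$$\sum_e\langle f,T_ef\rangle\ge\|f\|^2\quad\text{for all }f\in H_S\text{ orthogonal to }H_R. \tag{4.1}$$

**Lemma 3.** *Let $M,\Lambda\ge1$. Suppose that every subnetwork of $s$ units, reduced by lemma 1, has a $(K,M)$-splitting with $O(\Lambda s)$ terms. Suppose that building it and multiplying by $\sum_eD_e$ cost $O(\Lambda s^\omega)$ flops. There is an absolute constant $C_0$ such that, if*

$$K^{\omega-1/2}\ge C_0M^{1/2}\log^{3/2}(2mM), \tag{4.2}$$

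*then an $\varepsilon$-solver for the whole network can be built and applied in*

$$O\!\left(nm^{\omega-1}+\Lambda m^\omega\sqrt{MK\log(2m)}\,\log(2/\varepsilon)\right)$$

*flops. The construction succeeds with probability at least $1-(2m)^{-5}$.*

Lemmas 2 and 3 are proved in appendix B.

## 5 Complexity Issues

**5.1 General Activation Functions.** Let $\lambda\in(0,1]$ be a given number such that

$$\Big\|\sum_if_i\Big\|^2\ge\lambda\sum_i\|f_i\|^2\quad\text{for all }f_i\in H_i. \tag{5.1}$$

If $A$ is nonsingular, the reciprocal of its condition number is always admissible. The best $\lambda$ can be much larger. For instance, it does not depend on the sizes of nonzero $a_i$.

**Theorem 1.** *Under condition 5.1, an $\varepsilon$-accurate natural gradient can be computed, with probability at least $1-(2m)^{-5}$, in*

$$O\!\left(nm^{\omega-1}+m^\omega\lambda^{-2/3}\log(2m/\lambda)\log(2/\varepsilon)\right)\ \text{flops}.$$

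*Proof.* Condition 5.1 passes to subnetworks. It also passes to their reductions, which replace each $H_i$ by a subspace.

Take $R=\emptyset$. Let $D_i$ be $\lambda^{-1}$ times the pseudoinverse of the diagonal block of unit $i$, so that $T_i=P_{\{i\}}/\lambda$. This block is a scalar on $u_i^\perp$ and has order at most three on the complement. Hence $D_i$ is built and applied in $O(s)$ flops. For $f=\sum_if_i$,

$$\|f\|^2=\sum_i\langle P_{\{i\}}f,f_i\rangle\le\Big(\sum_i\|P_{\{i\}}f\|^2\Big)^{1/2}\lambda^{-1/2}\|f\|,$$

which gives inequality 4.1. Apply lemma 3 with $t_i=M=1/\lambda$, $\Lambda=1$, and $K$ a large constant times $\lambda^{-1/3}\log(2m/\lambda)$. Condition 4.2 holds because $\omega-1/2>3/2$. ∎

To bound $\lambda$, we use diagonal dominance at high Hermite degree, as Nguyen and Mondelli (2020) did for kernel matrices. Write $f^{[p]}$ for the component of $f$ of Hermite degree $p$, and $f^{\ge p}$ for the sum of the components of degree at least $p$. For $p\ge3$, define $\eta_p(\mu)=\sup_{q\ge p}(q+1)\mu^{q-2}$.

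**Lemma 4.** *If $f_i\in H_i$, $f_j\in H_j$, and $|\rho_{ij}|\le\mu<1$, then*

$$|\langle f_i^{\ge p},f_j^{\ge p}\rangle|\le\eta_p(\mu)\|f_i^{\ge p}\|\,\|f_j^{\ge p}\|. \tag{5.2}$$

*Suppose that $|\rho_{ij}|\le\mu$ for all $i\ne j$, that $m\eta_p(\mu)\le1/2$, and that $\|f^{\ge p}\|^2\ge\tau\|f\|^2$ on every $H_i$. Then condition 5.1 holds with $\lambda=\tau/2$.*

See appendix C for the proof.

**Corollary 1.** *Let $\varphi(t)$ be $\operatorname{erf}(t/\sqrt2)$ or $\tanh t$, and fix $c\in(0,1]$. Suppose that $c\le\|w_i\|\le1/c$, $|b_i|\le1/c$, and $|\rho_{ij}|\le m^{-c}$ for $i\ne j$. Then condition 5.1 holds with $\lambda$ depending only on $c$, and the cost in theorem 1 is*

$$O\!\left(nm^{\omega-1}+m^\omega\log(2m)\log(2/\varepsilon)\right).$$

*Proof.* We may assume $m\ge2$. Then $m\eta_p(m^{-c})\le1/2$ for some $p$ depending only on $c$.

Put $t=u_i^Tx$ and $w=\|w_i\|$. An element of $H_i$ has the form $g_0(t)+\varphi'(wt+b_i)\xi^Tx$ with $\xi\perp u_i$, and the two terms are orthogonal in each degree. Here $g_0$ is a combination of $\varphi(wt+b_i)$, $\varphi'(wt+b_i)$, and $t\varphi'(wt+b_i)$.

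The limits at $\pm\infty$ show that no nontrivial combination of these three functions is a polynomial. Each such combination therefore has a nonzero Hermite tail beyond degree $p$. Compactness in $w$, $b_i$, and the normalized coefficients gives a uniform $\tau>0$. Now apply lemma 4. ∎

Independent uniformly distributed directions satisfy the condition on $\rho_{ij}$, with high probability, whenever $m$ is at most a fixed power of $n$.

**5.2 Rectifier Networks.** As two units approach each other, $\lambda$ tends to zero. We now remove the dependence on $\lambda$ for

$$\varphi(t)=|t|+\nu t,\qquad a_i\ne0,\qquad b_i\text{ fixed at }0. \tag{5.3}$$

Up to scale, this family includes the rectifier ($\nu=1$) and the leaky rectifiers. Put $\delta_{ij}=(1-\rho_{ij}^2)^{1/2}=\|u_iu_i^T-u_ju_j^T\|_F/\sqrt2$, which satisfies the triangle inequality. Let $\Delta$ be the smallest nonzero $\delta_{ij}$, or 1 if there is none.

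Assume for now that either $\nu=0$, or $\rho_{ij}\ge-1+\gamma$ for all $i,j$ and a fixed $\gamma\in(0,1]$. If $\nu=0$, set $\gamma=1$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide constants that depend only on $\nu$ and $\gamma$.

Because $\varphi(t)=t\varphi'(t)$, the parameter $a_i$ adds nothing to $H_i=\{\varphi'(u_i^Tx)v^Tx\}$. We hold $a_i$ fixed and rescale so that $a_i=1$. Units with $\delta_{ij}=0$ have the same $H_i$, and we keep one of them. By equation 3.2, a solver for the resulting network gives one for the original network.

*Clusters.* Fix an integer $k\ge2$, to be chosen later, and define

$$L=\log(4mk/\Delta),\qquad r_l=2^{-l-1}\sqrt\gamma,\qquad h_l=r_l/(4k).$$

The level $l$ runs from 0 to the first index with $h_l\le\Delta$. There are $\lesssim L$ levels, and $\log(1/h_l)\lesssim L$.

Consider a subnetwork $S$ of $s$ units. At level $l$, join two units if $\delta_{ij}<h_l$, and call the connected components *clusters*. At the last level they are singletons.

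At each level, choose a maximal family of disjoint connected sets of $k$ units, and put one unit of each set into $R$. Then $|R|\lesssim Ls/k$. In a cluster with at least $k$ units, every unit belongs to a connected $k$-set, which must meet a chosen set. Consequently:

- a level-$l$ cluster without a root has fewer than $k$ units, and its diameter is less than $kh_l$;
- in a level-$l$ cluster with a root, every unit is within $2kh_l$ of a root.

Our indices are the pairs $e=(l,\Gamma)$, where $\Gamma$ is a level-$l$ cluster without a root. Put $s_e=|\Gamma|$ and $i(e)=\min\Gamma$. Note that $\sum_es_e\lesssim Ls$.

For $l\ge1$, let $\Gamma^+$ be the cluster of level $l-1$ that contains $\Gamma$. If $\Gamma^+$ has no root, put $j(e)=\min\Gamma^+$. Otherwise, let $j(e)$ be a root nearest to $i(e)$. In both cases $\delta_{i(e)j(e)}\le2kh_{l-1}=r_l$.

Call $e$ a *top* if $l=0$ or $\Gamma^+$ has a root. The top clusters partition $S\setminus R$, and every index descends from exactly one top, possibly itself.

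*Coordinates.* Fix a top $e^*=(l^*,\Gamma^*)$ and put $o=u_{i(e^*)}$. The following definitions apply to its descendants.

The units of $\Gamma^*$, and $j(e^*)$ if it is defined, satisfy $(o^Tu_j)^2\ge1-\gamma/4$. If $\nu\ne0$, our assumption forces $o^Tu_j>0$. If $\nu=0$, we arrange this by changing the sign of $u_j$, which preserves $H_j$. Thus $o^Tu_j\ge\sqrt3/2$. Any two of these vectors have a positive inner product, so $\|u_i-u_j\|\le\sqrt2\,\delta_{ij}$.

On the half-space $o^Tw>0$, define

$$\Theta(w)=\frac{o^Tw}{\|w\|}\,w,\qquad\Omega(w)=\frac{\|w\|}{o^Tw}\,w.$$

These maps are mutually inverse, preserve directions, and are homogeneous of degree one. Hence their derivatives satisfy

$$\Theta'(u_j)\Omega'(u_j)=I. \tag{5.4}$$

We parameterize $H_j$ by $E_j\zeta=\varphi'(u_j^Tx)\,(\Omega'(u_j)\zeta)^Tx$. For $e=(l,\Gamma)$ and $u=u_{i(e)}$, put

$$\Psi_e=E_{i(e)}-E_{j(e)},\qquad N_e=r_l(I-uu^T)+r_l^3uu^T,$$

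where $E_{j(e)}$ is omitted if $l=0$. The maps $\Psi_e$ play the role of a hierarchical basis (Yserentant, 1986).

**Lemma 5.** *For every $e$ and $\zeta$, $\ \|\Psi_e\zeta\|^2\lesssim\zeta^TN_e\zeta$.*

Appendix D gives the proof. For a bound in the other direction, let $\beta_q$ be the coefficient of $|t|$ on the normalized Hermite polynomial of degree $2q$. The classical formula gives, for $q,q_0\ge1$,

$$\beta_q^2=\frac2\pi\binom{2q}{q}\frac{4^{-q}}{(2q-1)^2}\asymp q^{-5/2},\qquad\sum_{q\ge q_0}\beta_q^2\asymp q_0^{-3/2}. \tag{5.5}$$

The next lemma shows that the sum of the coefficients in a cluster is visible at every high even degree, whatever cancellations occur within the cluster.

**Lemma 6.** *Let $e=(l,\Gamma)$, $f_\Gamma=\sum_{j\in\Gamma}E_j\zeta_j$, and $\zeta_e=\sum_{j\in\Gamma}\zeta_j$. If $q-1\ge L/h_l^2$, then*

$$\beta_q^2\,\zeta_e^TN_e\zeta_e\lesssim s_er_l^3\,\|f_\Gamma^{[2q]}\|^2.$$

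**Lemma 7.** *For every $f\in H_S$ there are vectors $\zeta_e$ such that*

$$f-\sum_e\Psi_e\zeta_e\in H_R,\qquad\sum_e\frac{\zeta_e^TN_e\zeta_e}{s_e}\le C_1k^3L^{5/2}\|f\|^2,$$

*where $C_1$ depends only on $\nu$ and $\gamma$.*

These two lemmas are proved in appendixes E and F.

**Theorem 2.** *Let the network satisfy equation 5.3, and suppose that one of the following holds:*

*(1) $\nu=0$;*

*(2) $\rho_{ij}\ge-1+\gamma$ for all $i,j$;*

*(3) a trainable linear term $w_0^Tx$ is added to $F$.*

*Then an $\varepsilon$-accurate natural gradient can be computed, with probability at least $1-(2m)^{-5}$, in*

$$O\!\left(nm^{\omega-1}+m^\omega\log^{c}(2m/\Delta)\log(2/\varepsilon)\right)\ \text{flops}.$$

*The exponent $c$ depends only on $\omega$. The implied constant depends only on $\omega$, $\nu$, and $\gamma$.*

*Proof.* In case 3, use $w_0+\nu\sum_ia_iw_i$ as a parameter in place of $w_0$. Gradients and solutions transform in $O(nm)$ flops. Linear functions are odd, and the remaining tangent functions are even. The Fisher matrix therefore splits into an identity block and the matrix of case 1.

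In cases 1 and 2, take the roots constructed above and

$$T_e=C_1k^3L^{5/2}s_e\,\Psi_eN_e^{-1}\Psi_e^*.$$

This has the form $JD_eJ^*$, with $D_e$ supported on at most two units. Each of $\Omega'(u_j)$ and $N_e^{-1}$ is a scalar matrix plus a matrix of rank at most one, so $D_e$ is applied in $O(s)$ flops. Greedy graph search finds the clusters and roots in $O(s^2)$ flops per level. Thus we may take $\Lambda=L$.

If $f\in H_S$ is orthogonal to $H_R$, lemma 7 and the Cauchy–Schwarz inequality give

$$\|f\|^2=\sum_e\zeta_e^T\Psi_e^*f\le\Big(\sum_e\langle f,T_ef\rangle\Big)^{1/2}\|f\|.$$

This proves inequality 4.1. By lemma 5 we may take $t_e\asymp k^3L^{5/2}s_e$. We have obtained a $(K,M)$-splitting with

$$K\asymp k/L,\qquad M\asymp k^3L^{7/2}.$$

Since $\log(2mM)\lesssim L$, condition 4.2 holds once $k^{\omega-2}$ exceeds a sufficiently large multiple of $L^6$. As $L=\log(2m/\Delta)+\log(2k)$, it suffices to let $k$ be a large constant times $\log^{6/(\omega-2)}(2m/\Delta)$, rounded up. Then $K$, $M$, and $\Lambda$ are polylogarithmic in $2m/\Delta$, and lemma 3 completes the proof. ∎

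In cases 1 and 3 the directions of the weights are unrestricted. If the weights are integers of $b$ bits, then $\log(1/\Delta)=O(b+\log n)$.

**5.3 A Lower Bound for the Committee Machine.** The committee machine has $a_i=1$ and $b_i=0$ held fixed. We take $\varphi(t)=\operatorname{erf}(t/\sqrt2)$.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Let $m\ge4$ be even, $n>m$, and $\varepsilon\le n^{-3c}$. Let two matrices of sizes $(n-m)\times(m/2-1)$ and $(m/2-1)\times(m/2-1)$ have entries in $[-1,1]$. Their product can be found to entrywise error $n^c\varepsilon^{1/3}$ from one $\varepsilon$-accurate natural gradient and $O(nm)$ further flops. The gradient is that of a single sample, for an n-m-1 committee machine satisfying the hypotheses of corollary 1.*

The reduction is given in appendix G. Taking $n=2m$, any algorithm of cost $m^\alpha\operatorname{polylog}(m/\varepsilon)$, with $\alpha\ge2$, for the networks of corollary 1 would multiply matrices to high accuracy with the same exponent $\alpha$.

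## 6 Conclusion

The bound of Yang and Amari is linear in the input dimension but at least quartic in the width. We have kept the linear dependence and reduced the dependence on the width to that of matrix multiplication, up to logarithms, for the networks of corollary 1 and theorem 2. By theorem 3, the exponent in corollary 1 can be improved only by improving matrix multiplication.

The algorithms are randomized and return an $\varepsilon$-accurate vector, not an exact one. Rounding errors have not been analyzed. Theorem 2 does not cover thresholds, smooth activations, or nearly opposite rectifier units without a bypass. In those cases our bound is theorem 1, with its factor $\lambda^{-2/3}$.

## Appendix A: Proof of Lemma 1

Write $\varphi_i'=\varphi'(w_i^Tx+b_i)$, $c_{ij}=a_ia_jE[\varphi_i'\varphi_j']$, and $C=(c_{ij})$. The component of $x$ orthogonal to $u_i$ and $u_j$ is independent of both units. The block of $A$ coupling $w_i$ and $w_j$ is therefore

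$$c_{ij}I+p_{ij}u_iu_i^T+q_{ij}(u_iu_j^T+u_ju_i^T)+p'_{ij}u_ju_j^T$$

for some scalars $p_{ij},q_{ij},p'_{ij}$. The blocks coupling $w_i$ with $a_j$ or $b_j$ are vectors in the span of $u_i$ and $u_j$.

Let $V=[v_1,\dots,v_s]$ be the weight part of $y$. The weight part of $Ay$ is $VC+UZ$. The matrix $Z$ and the other components of $Ay$ are found in $O(s^2)$ flops once $U^TV$ is known. Three matrix products thus prove part 1.

For part 2, form $U^TU$, choose a maximal independent set of columns, and use a Cholesky factor to obtain an orthonormal basis $Q$ of the range of $U$. The reduced network has weights $Q^Tw_i$ and input $Q^Tx$.

Write $V=QV'+V_\perp$ with $Q^TV_\perp=0$. The function $JV_\perp$ is orthogonal to every function of $Q^Tx$, and its squared norm is $\operatorname{tr}(V_\perp CV_\perp^T)$. So $A$ is the direct sum of the reduced matrix and the map $V_\perp\mapsto V_\perp C$. An exact solver for the latter is multiplication by the inverse of a maximal nonsingular principal submatrix of $C$, padded with zeros. ∎

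## Appendix B: Proofs of Lemmas 2 and 3

*Lemma 2.* We use the following case of the matrix Chernoff bound (Tropp, 2012, theorem 1.1). Suppose that independent positive semidefinite $N\times N$ matrices have norms at most $1/\ell$ and that their sum has mean $I$. Then their sum is $\succeq I/2$ with probability at least $1-N\exp(-\ell/8)$.

Operators with $p_e\in\{0,1\}$ annihilate $f$, so we discard them. Let $T$ be the sum of the others, and put $W=(T+\kappa I)^{-1/2}$. Let $\hat T_e=T_e/p_e$ if $e$ is selected, and $\hat T_e=0$ otherwise. Apply the bound to the matrices $W\hat T_eW$ together with $\ell$ copies of $\kappa W^2/\ell$. It gives

$$\sum_e\hat T_e+\kappa I\succeq\tfrac12(T+\kappa I).$$

Evaluating both sides at $f$ proves the lemma. ∎

*Lemma 3.* Put $\ell=\lceil80\log(2m)\rceil$, $\kappa=MK\ell$, and $\varepsilon_0=1/(8Mm)$. For large $C_0$, condition 4.2 implies $K\ge10$.

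*Choice of subnetworks.* Given $S$ and its splitting, select indices with $p_e=\min(1,t_e/(MK))$. The expected number selected is at most $s/K$. Repeat the draw, at most $\ell$ times, until at most $2s/K$ are selected. Each draw is accepted with probability at least $1/2$.

Let $S'$ consist of $R$ and the units supporting the selected $D_e$. Then $|S'|\le5s/K$, and the selected $T_e$ annihilate every function orthogonal to $H_{S'}$. Put $D=\sum_eD_e$, $T=JDJ^*$, and $\Pi=P_S-P_{S'}$. Inequality 4.1 and lemma 2 give

$$\Pi\preceq\Pi T\Pi\preceq\kappa\Pi. \tag{B.1}$$

Since $\dim H_S\le3m^2$, this step fails with probability at most $6m^2\exp(-\ell/8)+2^{-\ell}$.

Reduce $S'$ by lemma 1 and continue until the subnetwork is empty. There are at most $m$ steps, so the total failure probability is below $(2m)^{-5}$. The sizes decrease geometrically, and the preparation costs $O(nm^{\omega-1}+\Lambda m^\omega)$.

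*One level.* Let $B'$ be an $\varepsilon_0$-solver for $S'$, with $B'=0$ if $S'$ is empty. We use the two-level preconditioner of Mandel (1993),

$$B_1=B'+(I-B'A)D(I-AB').$$

With $\tilde P=JB'J^*$, we have $X:=JB_1J^*=\tilde P+(I-\tilde P)T(I-\tilde P)$. Since $\|T\|\le Mm$,

$$\|X-(P_{S'}+\Pi T\Pi)\|\le\varepsilon_0+Mm(2\varepsilon_0+\varepsilon_0^2)\le\tfrac12.$$

By inequality B.1, the spectrum of $X$ on $H_S$ lies in $[1/2,2\kappa]$.

Chebyshev approximation gives a polynomial $\pi$ of degree $O(\sqrt\kappa\log(2/\varepsilon))$ with $|1-t\pi(t)|\le\varepsilon$ on this interval. The matrix $B=\pi(B_1A)B_1$ is symmetric, and $JBJ^*=\pi(X)X$. Hence $B$ is an $\varepsilon$-solver for $S$.

*Cost.* Let $\mathcal T(s)$ be the largest cost of a call to one of these $\varepsilon_0$-solvers on at most $s$ units. Such a call uses $n_0=O(\sqrt{MK}\log^{3/2}(2mM))$ products with $B_1$ and $A$. Each product with $B_1$ calls $B'$ twice. By lemma 1, for some constant $C_2$,

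$$\mathcal T(s)\le n_0\big(C_2\Lambda s^\omega+2\mathcal T(5s/K)\big),\qquad\mathcal T(s)=0\ \text{ for }s<1.$$

Condition 4.2 ensures $4n_0(5/K)^\omega\le1$. Induction gives $\mathcal T(s)\le2n_0C_2\Lambda s^\omega$, and hence $2\mathcal T(5m/K)\le C_2\Lambda m^\omega$. For the whole network, each of the $O(\sqrt\kappa\log(2/\varepsilon))$ Chebyshev steps therefore costs $O(\Lambda m^\omega)$. The reduction from dimension $n$ is used only once. ∎

## Appendix C: Proof of Lemma 4

Let $\mathrm{He}_q$ be the normalized Hermite polynomial. Functions of Hermite degree $q$ correspond isometrically to symmetric tensors of order $q$. For a unit vector $u$ and $\xi\perp u$,

$$\mathrm{He}_q(u^Tx)\leftrightarrow u^{\otimes q},\qquad\mathrm{He}_{q-1}(u^Tx)\,\xi^Tx\leftrightarrow q^{-1/2}\partial_\xi u^{\otimes q}.$$

Here $\partial_\xi u^{\otimes q}$ is the sum of the $q$ tensors obtained by replacing one factor with $\xi$.

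Thus $f_i^{[q]}$ corresponds to $\alpha_iu_i^{\otimes q}+q^{-1/2}\partial_{\xi_i}u_i^{\otimes q}$ for some $\alpha_i$ and $\xi_i\perp u_i$, and its squared norm is $\alpha_i^2+\|\xi_i\|^2$. With $\rho=\rho_{ij}$,

$$\begin{aligned}\langle f_i^{[q]},f_j^{[q]}\rangle={}&\alpha_i\alpha_j\rho^q+\sqrt q\,\rho^{q-1}(\alpha_iu_i^T\xi_j+\alpha_ju_j^T\xi_i)\\&+\rho^{q-1}\xi_i^T\xi_j+(q-1)\rho^{q-2}(u_j^T\xi_i)(u_i^T\xi_j).\end{aligned}$$

The absolute value is at most

$$\mu^{q-2}\big(|\alpha_i|+\sqrt q\|\xi_i\|\big)\big(|\alpha_j|+\sqrt q\|\xi_j\|\big)\le(q+1)\mu^{q-2}\|f_i^{[q]}\|\,\|f_j^{[q]}\|.$$

Summing over $q\ge p$ proves inequality 5.2. Under the further hypotheses,

$$\Big\|\sum_if_i\Big\|^2\ge\Big\|\sum_if_i^{\ge p}\Big\|^2\ge(1-m\eta_p(\mu))\sum_i\|f_i^{\ge p}\|^2\ge\frac\tau2\sum_i\|f_i\|^2.\qquad∎$$

## Appendix D: Proof of Lemma 5

The first two derivatives of $\Omega$ have operator norms bounded by an absolute constant on the convex set $\{\|w\|\le1,\ o^Tw\ge1/2\}$. This settles the case $l=0$, where $N_e\succeq r_0^3I$.

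For $l\ge1$, write $i=i(e)$, $j=j(e)$, and $r=r_l$. We may assume $i\ne j$. Write $\zeta=\alpha u_i+\xi$ with $\xi\perp u_i$, and put $v=\Omega'(u_i)\zeta$. Then

$$\Psi_e\zeta=(\operatorname{sgn}u_i^Tx-\operatorname{sgn}u_j^Tx)\,v^Tx+\varphi'(u_j^Tx)\big((\Omega'(u_i)-\Omega'(u_j))\zeta\big)^Tx.$$

For the first term, split $x=x'+x''$, where $x'$ is the projection onto the plane of $u_i$ and $u_j$. The signs differ on an event of probability $\arccos(\rho_{ij})/\pi\le r/2$. This event depends only on the direction of $x'$, so it is independent of $\|x'\|$ and $x''$. On it,

$$|u_i^Tx|\le|(u_i-u_j)^Tx|\le\sqrt2\,r\|x'\|.$$

The component of $v$ orthogonal to $u_i$ is $\xi/(o^Tu_i)$, and $\|v\|\lesssim\|\zeta\|$. The first term therefore has squared norm $\lesssim r(\|\xi\|^2+r^2\|\zeta\|^2)$.

For the second term, Euler's identity $\Omega'(w)w=\Omega(w)$ gives

$$(\Omega'(u_i)-\Omega'(u_j))u_i=\Omega(u_i)-\Omega(u_j)-\Omega'(u_j)(u_i-u_j),$$

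which has norm $\lesssim r^2$. Also $\|\Omega'(u_i)-\Omega'(u_j)\|\lesssim r$. The second term thus has squared norm $\lesssim r^2\|\xi\|^2+r^4\alpha^2$.

Both bounds are $\lesssim r\|\xi\|^2+r^3\alpha^2=\zeta^TN_e\zeta$. ∎

## Appendix E: Proof of Lemma 6

Define $\Phi_q(w)=w^{\otimes2q}/\|w\|^{2q-1}$. In the correspondence of appendix C, the degree-$2q$ component of $\varphi(w^Tx)$ is $\beta_q\Phi_q(w)$. Since $\varphi$ is Lipschitz, we may differentiate in $L^2$ to obtain

$$\big(\varphi'(u^Tx)v^Tx\big)^{[2q]}\leftrightarrow\beta_q\Phi_q'(u)v. \tag{E.1}$$

Hence $f_\Gamma^{[2q]}$ corresponds to $\beta_qZ$, where $Z=\sum_{j\in\Gamma}\Phi_q'(u_j)\Omega'(u_j)\zeta_j$.

Write $p=q-1$, $r=r_l$, and $u=u_{i(e)}$. Since $s_e<k$, the hypothesis gives $p\ge s_eL/r^2\ge s_e$.

*A test tensor.* Let $\{X_a\}$ be an orthonormal basis of $\operatorname{span}\{u_j^{\otimes p}:j\in\Gamma\}$. It has at most $s_e$ elements. Define

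$$\chi(w)=\|w\|^{-2p}\sum_a\langle X_a,w^{\otimes p}\rangle^2.$$

This function is suggested by Vybíral's (2020) lower bound for the Hadamard square of a correlation matrix. By Bessel's inequality $\chi\le1$, with equality at each $u_j$. Therefore $\chi(u_j)=1$ and $\chi'(u_j)=0$ for $j\in\Gamma$.

For a unit vector $y$, put

$$Y=o\otimes\sum_a\operatorname{Sym}(y\otimes X_a)\otimes X_a,$$

where $\operatorname{Sym}$ is the orthogonal projection onto symmetric tensors. Then $\langle Y,\Phi_q(w)\rangle=\chi(w)\,y^T\Theta(w)$. Differentiate at $u_j$ in the direction $\Omega'(u_j)\zeta_j$, use equation 5.4, and sum over $j$. The result is

$$\langle Y,Z\rangle=y^T\zeta_e. \tag{E.2}$$

*Its norm.* Since the $X_a$ are orthonormal, $\|Y\|^2=\sum_a\|\operatorname{Sym}(y\otimes X_a)\|^2\le s_e$. We need a better bound for $y\perp u$.

Let $\mathcal N_y$ be the sum, over the $p$ tensor positions, of $yy^T$ acting in that position. Let $\mathcal N$ be the corresponding sum for $I-uu^T$, so that $\mathcal N_y\preceq\mathcal N$. Because $X_a$ is symmetric,

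$$\|\operatorname{Sym}(y\otimes X_a)\|^2=\frac{1+\langle X_a,\mathcal N_yX_a\rangle}{p+1}\le\frac{1+\langle X_a,\mathcal NX_a\rangle}{p+1}.$$

Write $X_a=\sum_j\alpha_ju_j^{\otimes p}$. For $i\ne j$ in $\Gamma$, put $n_{ij}=(u_j-\rho_{ij}u_i)/\delta_{ij}$. This unit vector satisfies $n_{ij}^Tu_i=0$ and $n_{ij}^Tu_j=\delta_{ij}$. Pairing $X_a$ with the unit tensor $u_j^{\otimes(p-s_e+1)}\otimes\bigotimes_{i\ne j}n_{ij}$ gives $|\alpha_j|\le\Delta^{-s_e}$.

Moreover, $\|2^{\mathcal N/2}u_j^{\otimes p}\|^2=(1+\delta_{i(e)j}^2)^p\le(1+r^2)^p$. Jensen's inequality and the triangle inequality now give

$$2^{\langle X_a,\mathcal NX_a\rangle}\le\|2^{\mathcal N/2}X_a\|^2\le s_e^2\Delta^{-2s_e}(1+r^2)^p.$$

So $\langle X_a,\mathcal NX_a\rangle\lesssim s_eL+pr^2\lesssim pr^2$. It follows that $\|Y\|^2\lesssim s_er^2$ for $y\perp u$.

Equation E.2 now yields

$$(u^T\zeta_e)^2\le s_e\|Z\|^2,\qquad\|(I-uu^T)\zeta_e\|^2\lesssim s_er^2\|Z\|^2.$$

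Hence $\zeta_e^TN_e\zeta_e\lesssim s_er^3\|Z\|^2$, as required. ∎

## Appendix F: Proof of Lemma 7

*A preliminary bound.* For $0<h\le1$ we have $(q+1)\exp(-qh^2/4)\lesssim h^{-2}$. Therefore, for $q_0\ge2$,

$$\eta_{2q_0}\big(\sqrt{1-h^2}\big)\lesssim h^{-2}\exp(-q_0h^2/2). \tag{F.1}$$

If $v=\alpha u+\xi$ with $\xi\perp u$, then $\|\Phi_q'(u)v\|^2=\alpha^2+2q\|\xi\|^2\ge\|v\|^2$. Also $\|\varphi'(u^Tx)v^Tx\|^2=(1+\nu^2)\|v\|^2$. By equations E.1 and 5.5, $\|f_j^{\ge2q_0}\|^2\gtrsim q_0^{-3/2}\|f_j\|^2$ on each $H_j$.

Apply lemma 4 and inequality F.1 with $h=\Delta$ and with $q_0$ a large constant times $L/\Delta^2$. For all $f_j\in H_j$, we obtain

$$\sum_j\|f_j\|^2\lesssim L^{3/2}\Delta^{-3}\Big\|\sum_jf_j\Big\|^2. \tag{F.2}$$

*The decomposition.* Write $f=\sum_{j\in S}f_j$, with $f_j=E_j\zeta_j$ for $j\notin R$. For $e=(l,\Gamma)$, put $\zeta_e=\sum_{j\in\Gamma}\zeta_j$.

If $e$ is not at the last level, its children $e'$ satisfy $j(e')=i(e)$ and $\sum_{e'}\zeta_{e'}=\zeta_e$. The sum of $\Psi_e\zeta_e$ over the descendants of a top $e^*$ therefore telescopes to

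$$\sum_{j\in\Gamma^*}f_j-E_{j(e^*)}\zeta_{e^*}.$$

The last term is absent or belongs to $H_R$. This proves the first assertion.

*The estimate.* Fix a level $l$ and put $q_0=\lceil C_3L/h_l^2\rceil$ with $C_3\ge2$. For every cluster $\Gamma$ of this level, with or without a root, put $f_\Gamma=\sum_{j\in\Gamma}f_j$. Units in different clusters have $\delta_{ij}\ge h_l$. By inequality 5.2,

$$\sum_\Gamma\|f_\Gamma^{\ge2q_0}\|^2\le\|f\|^2+m\,\eta_{2q_0}\Big(\sqrt{1-h_l^2}\Big)\sum_j\|f_j\|^2.$$

By inequalities F.1 and F.2, the last term is

$$\lesssim mh_l^{-2}L^{3/2}\Delta^{-3}\exp(-C_3L/2)\,\|f\|^2.$$

The logarithm of the factor before the exponential is $\lesssim L$. For a sufficiently large $C_3$, depending only on $\nu$ and $\gamma$, we conclude that $\sum_\Gamma\|f_\Gamma^{\ge2q_0}\|^2\le2\|f\|^2$.

Now sum the inequality of lemma 6 over $q\ge q_0$ and use equation 5.5. For each $e=(l,\Gamma)$,

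$$\frac{\zeta_e^TN_e\zeta_e}{s_e}\lesssim r_l^3q_0^{3/2}\|f_\Gamma^{\ge2q_0}\|^2\lesssim k^3L^{3/2}\|f_\Gamma^{\ge2q_0}\|^2.$$

Summing over the clusters, and then over the $\lesssim L$ levels, proves the second assertion. ∎

## Appendix G: Proof of Theorem 3

Here $O^*$ hides a fixed power of $n$, and $\mathbf 1$ is a vector of ones.

Append a zero column to the first matrix to obtain $Y_1$. Border the second with one row and one column so that all row and column sums vanish, and call the result $Y_2$. Its entries are $O^*(1)$, and it suffices to compute $Y_1Y_2$.

Put $t=\varepsilon^{1/3}$. Let the weights $w_i=u_i$ be the normalized columns of

$$\begin{bmatrix}I&tY_2\\0&I\\tY_1&0\end{bmatrix}.$$

Then

$$U^TU=I+t\hat Y+O^*(t^2),\qquad\hat Y=\begin{bmatrix}0&Y_2\\Y_2^T&0\end{bmatrix},\qquad\hat Y\mathbf 1=0.$$

If $c$ is large, the hypotheses of corollary 1 hold. Take $x=U\mathbf 1$, so that $u_i^Tx=1+O^*(t^2)$. Choose $z$ with $(F-z)\varphi'(1)=2/\pi$. The sample gradient, written as an $n\times m$ matrix, is then $\frac2\pi U(\mathbf 1\mathbf 1^T+O^*(t^2))$.

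Put $c_{ij}=(4-\rho_{ij}^2)^{-1/2}$ and $C=(c_{ij})$. For unit weight vectors, equation 6 of Rattray and Saad (1999) reads

$$\tfrac\pi2A_{ij}=c_{ij}I-c_{ij}^3\big(2u_iu_i^T+2u_ju_j^T-\rho_{ij}(u_iu_j^T+u_ju_i^T)\big).$$

The eigenvalues of the diagonal blocks lie between two positive constants. Hence $\|A\|=O(m)$, and corollary 1 gives $\|A^{-1}\|=O(1)$.

For an $m\times m$ matrix $Z$, put $X=U^TUZ$. Then $\frac\pi2A(UZ)=U\mathcal L(Z)$, where

$$\mathcal L(Z)_{ji}=(ZC)_{ji}-c_{ij}^3(2X_{jj}-\rho_{ij}X_{ij})-1_{\{i=j\}}\sum_kc_{ik}^3(2X_{ik}-\rho_{ik}X_{kk}).$$

Since $U^TU$ is close to $I$, we also have $\|\mathcal L^{-1}\|=O(1)$.

At $t=0$, $C=\frac12\mathbf 1\mathbf 1^T+c_*I$ with $c_*=3^{-1/2}-\frac12$. By permutation symmetry, the solution of $\mathcal L(Z_0)=\mathbf 1\mathbf 1^T$ has the form $Z_0=\alpha\mathbf 1\mathbf 1^T+\beta I$. The off-diagonal equation, and its difference from the diagonal equation, are

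$$\frac{m\alpha+\beta}2+c_*\alpha-\frac{\alpha+\beta}4=1,\qquad\Big(3^{-3/2}-\frac14\Big)\beta=\Big(\frac{m-2}4+2\cdot3^{-3/2}\Big)\alpha.$$

The second gives $|\beta|=O(m|\alpha|)$. The first then gives $1/|\alpha|=O(m)$.

For $t>0$, substitute $Z=Z_0+t\vartheta\hat Y$ with $\vartheta=-\alpha/(8c_*)$. The $c_{ij}$ have no terms of first order in $t$, and $X=Z_0+t(\beta+\vartheta)\hat Y+O^*(t^2)$. Because $\hat Y$ is symmetric, with zero diagonal and zero row sums,

$$\mathcal L(Z)=\mathbf 1\mathbf 1^T+t(c_*\vartheta+\alpha/8)\hat Y+O^*(t^2)=\mathbf 1\mathbf 1^T+O^*(t^2).$$

The natural gradient is therefore $U(Z_0+t\vartheta\hat Y+O^*(t^2))$. Its block in the last $n-m$ rows and the last $m/2$ columns equals

$$t\alpha Y_1\mathbf 1\mathbf 1^T+t^2\vartheta\,Y_1Y_2+O^*(t^3).$$

An $\varepsilon$-accurate answer differs from the natural gradient by $O^*(\varepsilon)=O^*(t^3)$. Subtract the first term, which takes $O(nm)$ flops, and divide by $t^2\vartheta$. This gives $Y_1Y_2$ with error $O^*(t)$. ∎
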